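\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\TO}{\mathsf{TO}}

\begin{document}

\title{\bf Coordinated Transaction Scheduling:\\ A Short Proof of Equilibrium Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated Transaction Scheduling (CTS) sets the power flow between two electricity markets from the offers of virtual bidders. Ndrio, Bose, Tong and Guo modeled CTS as a game. They proved that a pure Nash equilibrium exists when the price spread is a differentiable, concave, decreasing bijection of the real line that is positive at zero flow and obeys a curvature condition. We give a short proof of this theorem, for all budgets and all nonnegative transaction fees, using only one-variable calculus. The same construction shows that the curvature condition can be dropped when the fee is at most the price spread at zero flow.
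\end{abstract}

\section{Introduction}
\label{sec:intro}

Neighboring electricity markets exchange power over tie-lines. Under Coordinated Transaction Scheduling (CTS), traders offer to move power from the cheaper area to the more expensive one, and the system operators clear these offers against the price spread between the areas. \citet{ndrio} model this market as a game, using scalar-parameterized offers of the kind studied by \citet{johari} and \citet{xu}. Their main theorem states that the game has a pure Nash equilibrium under regularity and curvature conditions on the spread, which we recall in Assumption 1 and Theorem \ref{th:general}.

The only earlier proof we know is theirs, and it verifies the hypotheses of the existence theorem of \citet{rosen} for concave games. It obtains continuity from a Hessian computation and Berge's maximum theorem, and concavity by estimating the second derivative of each allocation. It then truncates the strategy sets and checks continuity at the zero bid profile in three cases. Rosen's theorem in turn rests on Kakutani's fixed point theorem. \citet[Propositions 3 and 4]{jmt} take a similar route in a related game with elastic supply.

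We replace these steps with three observations. First, without a fee, one maximization by the bidder with the largest budget produces an equilibrium. Second, with a fee, each marginal payoff is affine in the bidder's own bid once the total bid is fixed. The first-order conditions therefore collapse to one explicit scalar equation, which the intermediate value theorem solves. Third, a bidder's allocation is the schedule less the allocations of her rivals, and in this form its convexity needs no computation. The resulting proof uses no multidimensional fixed point theorem, no maximum theorem and no truncation.

Several ingredients come from earlier work. The reduction of a game to an equation in the total action is due to \citet{selten} and \citet{sy}; see \citet{cornes} for a general treatment. The view of a bidder as facing a residual demand is standard in supply function competition, e.g., see \citet{km}. From \citet{ndrio} we keep the short argument that the curvature condition makes the schedule convex and the price concave. Our zero-fee equilibrium also has the shape that their Proposition 1 finds for affine spreads. We prove everything that we use beyond elementary calculus.

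Section \ref{sec:mechanism} describes how the market clears, and Section \ref{sec:game} defines the game and states the theorem. Section \ref{sec:costs} removes the curvature condition for fees that do not exceed the spread at zero flow. The two results are proved in the Appendix.

\section{The CTS Clearing Mechanism}
\label{sec:mechanism}

We work with the model of \citet[Section 3]{ndrio}. Let $\Pcal(Q)$ denote the price spread when the tie-line schedule is $Q$.

\medskip
\noindent\textbf{Assumption 1.} The spread $\Pcal$ is a differentiable, concave bijection of $\Rset$ that decreases strictly on $[0,\infty)$, and $\Pcal(0)>0$.
\medskip

A continuous bijection of $\Rset$ is monotone, so $\Pcal$ decreases strictly everywhere and has a single zero $Q_\TO>0$. By concavity, $\Pcal'$ is continuous. It is also negative, because a zero of $\Pcal'$ would be a maximum of $\Pcal$.

There are $N$ bidders with budgets $B_i>0$. Bidder $i$ submits a bid $\theta_i\geq 0$, and thereby offers to transport
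\begin{equation}
x_i = B_i-\frac{\theta_i}{p}
\label{eq:offer}
\end{equation}
at a price $p>0$. Write $b:=\sum_i B_i$ and $s:=\sum_i\theta_i$. For $s>0$, the market clears where $Q=\sum_i x_i$ and $p=\Pcal(Q)$.\footnote{\citet{ndrio} also describe this allocation as the maximizer of a concave welfare function subject to $x_i\leq B_i$. The optimality conditions are $\Pcal(Q)=\theta_i/(B_i-x_i)$ when $\theta_i>0$ and, since this makes $\Pcal(Q)$ positive, $x_i=B_i$ when $\theta_i=0$. These are exactly \eqref{eq:offer} with $p=\Pcal(Q)$.} Equivalently,
\begin{equation}
g(Q):=(b-Q)\,\Pcal(Q)=s, \qquad Q\leq \overline{Q}:=\min\{b,Q_\TO\}.
\label{eq:clearing}
\end{equation}
For $s=0$, the schedule is $\overline{Q}$, in agreement with \eqref{eq:clearing}, and it is shared in proportion to the budgets.

On $(-\infty,\overline{Q}]$, both factors of $g$ are nonnegative, strictly decreasing and unbounded, and one of them vanishes at $\overline{Q}$. Hence $g$ has a continuous, strictly decreasing inverse $q:[0,\infty)\to(-\infty,\overline{Q}]$. A total bid $s$ thus produces the schedule $q(s)$ and the price $p(s):=\Pcal(q(s))$. The price is continuous and strictly increasing in $s$, and
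\begin{equation}
q(s)\to-\infty, \qquad p(s)\to\infty \qquad \text{as } s\to\infty.
\label{eq:limits}
\end{equation}

\section{Equilibrium of the CTS Game}
\label{sec:game}

Let $c\geq 0$ be the fee per unit of power transported. In the game $\Gcal(\bm{B},c)$, bidder $i$ chooses any bid $\theta_i\geq cB_i$ and earns
\begin{equation}
\pi_i=\big(p(s)-c\big)\,x_i = B_i\,p(s)-\theta_i-c\,x_i.
\label{eq:payoff}
\end{equation}
The second equality also holds at $s=0$, where either $x_i=B_i$ or $p(0)=0$. A Nash equilibrium is a profile of admissible bids in which each bid maximizes its owner's payoff, given the other bids. The following result is Theorem 1 of \citet{ndrio}.

\begin{theorem}[Equilibrium Existence]
\label{th:general}
Suppose that Assumption 1 holds, that $c\geq 0$, and that
\begin{equation}
\Pcal''(Q)\,(b-Q)\geq 2\,\Pcal'(Q)
\label{eq:curvature}
\end{equation}
at every schedule $Q$ that admissible bids can produce. Then $\Gcal(\bm{B},c)$ has a Nash equilibrium.
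\end{theorem}

The proof in Appendix \ref{app:theorem} identifies an equilibrium. For $c=0$, a bidder $m$ with the largest budget bids a maximizer of $B_m\,p(s)-s$, and all others bid zero. For $c>0$, every bid is an explicit function of a root of the scalar equation \eqref{eq:scalar}, and such a root can be located by bisection. Condition \eqref{eq:curvature} enters only at the last step of the second case, where it shows that the first-order conditions are sufficient.

\section{Impact of Transaction Costs on Existence}
\label{sec:costs}

Moving power toward the more expensive area can be profitable only if the fee is below $\Pcal(0)$. For such fees, the curvature condition is unnecessary. The proof of Theorem \ref{th:general} does not depend on this section.

\begin{proposition}
\label{prop:fees}
Suppose that Assumption 1 holds and that $0\leq c\leq\Pcal(0)$. Then $\Gcal(\bm{B},c)$ has a Nash equilibrium with nonnegative allocations and payoffs, whether or not \eqref{eq:curvature} holds.
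\end{proposition}

The proposition also clarifies the role of negative schedules, which large bids produce according to \eqref{eq:limits}. Suppose that a bidder deviates from this equilibrium and drives the schedule below zero. The price is then at least $\Pcal(0)\geq c$, and her rivals' allocations remain nonnegative. Her own allocation is therefore negative, and she earns at most zero. Thus the profile remains an equilibrium if $\Pcal$ is altered on $(-\infty,0)$ in any way that keeps it continuous and nonincreasing.

For $c\leq\Pcal(0)$, it follows that concavity and differentiability are needed only on $[0,\infty)$, provided that $\Pcal'(0)<0$, since such a spread can be continued to the left by its tangent.\footnote{For a strictly decreasing spread, $\Pcal'(0)<0$ is automatic if \eqref{eq:curvature} holds on $[0,\overline{Q})$, because $(b-Q)^2\,\Pcal'(Q)$ is then nondecreasing there.} For $c>\Pcal(0)$, some hypothesis at negative schedules is unavoidable. If the spread were continued with $\sup\Pcal<c$, the payoff $(c-p)(\theta_i/p-B_i)$ would be unbounded above in $\theta_i$, and no equilibrium would exist.

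\appendix

\section{Proof of Theorem \ref{th:general}}
\label{app:theorem}

\underline{Case with $c=0$:} Here $\pi_i=B_i\,p(s)-\theta_i$. Let $m$ be a bidder with the largest budget. By \eqref{eq:clearing} and \eqref{eq:limits}, $p(s)/s=1/(b-q(s))\to 0$ as $s\to\infty$. Hence the continuous function $B_m\,p(s)-s$ attains its maximum over $[0,\infty)$ at some $s^\star$. Let $m$ bid $s^\star$ and let all others bid zero. Then $m$ is playing a best response. Any other bidder $i$ who bids $\delta>0$ instead gains
\[
B_i\big[p(s^\star+\delta)-p(s^\star)\big]-\delta
\;\leq\;
B_m\big[p(s^\star+\delta)-p(s^\star)\big]-\delta
\;\leq\; 0.
\]
The profile is therefore a Nash equilibrium.

\medskip
\noindent\underline{Case with $c>0$:} Now $s\geq cb>0$. Since $g'=(b-Q)\Pcal'-\Pcal$ is continuous and negative for $Q<\overline{Q}$, the price has the continuous derivative $p'=\Pcal'(q)/g'(q)$, and
\begin{equation}
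0<p'(s)<\frac{1}{b-q(s)}.
\label{eq:slope}
\end{equation}
Differentiating $\pi_i=(p-c)B_i-(1-c/p)\,\theta_i$, where $p=p(s)$, gives
\begin{equation}
\frac{\partial\pi_i}{\partial\theta_i}=\frac{c\,p'}{p^2}\,\big(r_i(s)-\theta_i\big),
\qquad
r_i(s):=\frac{p^2}{c}\left(B_i-\frac{1-c/p}{p'}\right).
\label{eq:marginal}
\end{equation}
Each $r_i$ is continuous. It is negative for large $s$, because $p\to\infty$ and $1/p'\to\infty$ by \eqref{eq:limits} and \eqref{eq:slope}. Consider the equation
\begin{equation}
\sum_{i=1}^N\max\{cB_i,\;r_i(s)\}=s.
\label{eq:scalar}
\end{equation}
Its left side is at least $s$ at $s=cb$, and equals $cb<s$ for large $s$. By the intermediate value theorem, it has a root $s^\star\geq cb$. The bids $\theta_i^\star:=\max\{cB_i,r_i(s^\star)\}$ are admissible and sum to $s^\star$. By \eqref{eq:marginal}, at this profile every bidder satisfies
\begin{equation}
\frac{\partial\pi_i}{\partial\theta_i}\leq 0, \qquad\text{with equality if }\theta_i^\star>cB_i.
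\label{eq:foc}
\end{equation}

It remains to show that $\pi_i$ is concave in $\theta_i$. Condition \eqref{eq:curvature} says that $g''\geq0$ on $(-\infty,q(cb)]$. Thus $q$, the inverse of a decreasing convex function, is convex on $[cb,\infty)$. As $\Pcal$ is concave and decreasing, $p=\Pcal\circ q$ is concave there, and as $p>0$, its reciprocal is convex. Fix the total $t\geq0$ of the rivals' bids, so that $s=\theta_i+t$. Subtracting their allocations from the schedule gives
\begin{equation}
x_i=q(s)-(b-B_i)+\frac{t}{p(s)},
\label{eq:residual}
\end{equation}
which is convex in $\theta_i$. Hence $\pi_i=B_i\,p(s)-\theta_i-c\,x_i$ is concave in $\theta_i$ on $[cB_i,\infty)$, and \eqref{eq:foc} makes each $\theta_i^\star$ a best response. \hfill$\square$

\section{Proof of Proposition \ref{prop:fees}}

Admissible bids always produce a price of at least $c$. Indeed, $p(s)<c\leq\Pcal(0)$ would give $q(s)>0$, and hence $s=(b-q(s))\,p(s)<cb$.

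Take the profile constructed in Appendix \ref{app:theorem}. For $c=0$, we showed without \eqref{eq:curvature} that it is an equilibrium. For $c>0$, we showed without \eqref{eq:curvature} that it satisfies \eqref{eq:foc}. In that case, regard bidder $i$ as choosing the price $v=p(\theta_i+t)\geq c$, and let $D:=\Pcal^{-1}$, which is differentiable, concave and decreasing. By \eqref{eq:residual}, her payoff is
\[
(v-c)\,D(v)-(b-B_i)(v-c)+t\left(1-\frac{c}{v}\right).
\]
The derivative $D(v)+(v-c)D'(v)$ of the first term is decreasing for $v\geq c$, the second term is affine, and the third is concave. So the payoff is concave in $v$. Since $p'>0$, the conditions \eqref{eq:foc} are also the first-order conditions for the choice of $v$, and the profile is an equilibrium.

By \eqref{eq:offer} and $p\geq c$, the bid $cB_i$ always yields a nonnegative allocation and payoff; for $s=0$ this follows from the proportional sharing rule. Hence equilibrium payoffs are nonnegative. If $s^\star=cb$, every bidder makes this bid, so the allocations are nonnegative too. If $s^\star>cb$, then $p(s^\star)>p(cb)\geq c$, and $x_i=\pi_i/(p(s^\star)-c)\geq0$. \hfill$\square$

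\end{document}
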